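# Channel Allocation in Broadcast Networks by Grouping and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit two packing problems for broadcast systems. In the *Channel Allocation Problem*, each request names at most $w$ of $n$ topics, and all of them must appear together on one of $k$ channels. The aim is to minimize the largest number of topics on a channel. For fixed $w$, Gandhi, Khuller, Srinivasan and Wang gave a randomized $O(n^{\frac{w-1}{w+1}}(\lg n)^{1/w})$-approximation algorithm. We give a short counting proof of a stronger statement: ratio $2w\,n^{\frac{w-1}{w+1}}$ is achievable deterministically, in linear time for fixed $w$. The same construction recovers their ratio $2w\,n^{\frac{w-1}{w+1}}$ for the *Edge-Partitioning Problem* on simple $w$-uniform hypergraphs. For simple graphs without isolated vertices, we also obtain their randomized distributed $O(n^{1/3})$-approximation, with a Chernoff bound as the only tail estimate.

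## 1 Introduction

This note gives elementary proofs of approximation guarantees for packing overlapping objects. The problems come from data dissemination. A transmitter serves many users over multicast channels, and users on the same channel can share the topics they have in common. The task is to group the users so as to exploit this sharing.

**Problems and Results.** An instance of Channel Allocation (CHA) consists of $n$ topics, $m$ requests and $k$ channels. Each request is a nonempty set of at most $w$ topics, where $w$ is a constant. We must assign each request to a channel. The *load* of a channel is the size of the union of its requests, and the maximum load is to be minimized.

In Edge-Partitioning (EP), the requests are the edges of a simple $w$-uniform hypergraph, with $w\ge 2$. Any number of channels may be used, but each takes at most $k$ edges. The *cost*, to be minimized, is the sum of the loads.

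The main theorem of Gandhi, Khuller, Srinivasan and Wang [4, Theorem 2.4] is an $O(n^{\frac{w-1}{w+1}}(\lg n)^{1/w})$-approximation for CHA. (Statement numbers refer to their extended abstract.) Their proof combines a random placement, analyzed by Chernoff bounds, with the greedy algorithm on an auxiliary set-cover instance. It also needs a procedure for merging channels, separate arguments for extreme values of $k$, and a final analysis in three cases.

We show that none of these ingredients is needed. Dealing the requests out evenly already achieves the bound of the set-cover algorithm. A fixed grid improves on the bound of the random placement. Multiplying the two bounds gives the ratio $2w\,n^{\frac{w-1}{w+1}}$, with no logarithmic factor (Theorem 2.2). Section 2 contains the whole proof and uses no outside result.

Section 3 treats the two algorithmic results of [4] for EP. Cutting the cells of the grid into pieces gives the ratio $2w\,n^{\frac{w-1}{w+1}}$ of [4, Theorem 4.6], now in linear time for fixed $w$ (Theorem 3.3). For graphs without isolated vertices, a random grid gives the distributed $O(n^{1/3})$-approximation in both models of [4, Section 4.2] (Theorem 3.5). We choose rows first and columns afterwards, so that each step involves a sum of independent variables. This avoids Janson's inequality and the upper-tail bounds for dependent variables used in [4].

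**Related Work.** Goldschmidt *et al.* [5] gave an $O(\sqrt k)$-approximation for EP on graphs. Gandhi *et al.* [4] also prove hardness results for CHA, and obtain a ratio $O(n^{1/3-\epsilon})$ for $w=2$ from the Dense $k$-Subgraph algorithm of Feige *et al.* [3]. We do not revisit those results.

The grid is a standard device: split the points into groups and take unions of $w$ groups. It appears in the theory of covering designs (see [6]) and in the subgraph detection algorithm of Dolev *et al.* [2]. It also appears in the proof of [4, Lemma 2.3], where it is applied to the channels of an optimal solution. Closest to our use is the work of Maheri *et al.* [8]. For $w$-uniform instances they obtain maximum load at most $4en/k^{1/w}$ deterministically, and show by counting that this has the optimal order on dense instances.

From [4] we retain the plan of taking the better of two solutions, the lower bounds for EP, the splitting of high-degree vertices, and the doubling search in the distributed setting. Hashing edges to a two-dimensional array is common in graph processing; see [9], and see [10] for distributed algorithms for a related balanced problem. Our contribution is to show that grouping and counting suffice for the guarantees above on sparse and dense instances alike.

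The proofs for Section 3 are in the Appendix.

## 2 The Channel Allocation Problem

Section 2.1 describes the algorithm and Section 2.2 analyzes it. We discard repeated requests and topics that nobody requests. This leaves the optimum unchanged and does not increase $n$.

Write each request as a $w$-tuple of topics, repeating a topic if necessary. Different requests give different tuples. Hence *a set of $v$ topics contains at most $v^w$ requests*. In particular, $m\le n^w$.

### 2.1 Algorithm

If $k\ge m$, giving each request its own channel is optimal. Otherwise we return the better of the following two assignments.

**DEAL.** Hand out the requests to the $k$ channels in turn, so that each channel receives at most $\lceil m/k\rceil$ of them.

**GRID$(r)$, with $r=k$.** Split the topics into $q=\lfloor r^{1/w}\rfloor$ groups whose sizes differ by at most one. Label each request by the $w$-tuple of groups containing its topics. The requests with a given label form a *cell*. Give each cell its own channel.

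### 2.2 Analysis

**Lemma 2.1** *For every real $r$ with $1\le r\le m$, GRID$(r)$ produces at most $r$ cells, each of load at most $2wn/r^{1/w}$.*

**Proof** There are $q^w\le r$ labels. Since $r\le m\le n^w$, we have $q\le n$, so no group is empty. If the largest group has size $s$, every group therefore has size at least $\max\{1,s-1\}\ge s/2$. Thus
$$n\ \ge\ s+(q-1)\frac s2\ =\ (q+1)\frac s2\ \ge\ r^{1/w}\,\frac s2 .$$
The topics of a cell lie in at most $w$ groups, so its load is at most $ws\le 2wn/r^{1/w}$. ∎

**Theorem 2.2** *For every fixed $w$, CHA has a deterministic $2w\,n^{\frac{w-1}{w+1}}$-approximation algorithm running in $O(m+n)$ time.*

**Proof** Let $L$ be the optimal maximum load. The $k$ channels of an optimal solution contain all the topics and all the requests, so
$$n\le kL \qquad\text{and}\qquad m\le kL^w .$$
Hence DEAL has maximum load at most $w\lceil m/k\rceil\le wL^w$. By Lemma 2.1, GRID$(k)$ is feasible and has maximum load at most $2wn/k^{1/w}$. The smaller of the two maximum loads, $A$, satisfies
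$$A^{w+1}\ \le\ \Big(\frac{2wn}{k^{1/w}}\Big)^{w}\cdot wL^w\ =\ w(2w)^w\,n^{w-1}\cdot\frac nk\cdot L^w\ \le\ (2w)^{w+1}\,n^{w-1}L^{w+1}.$$
Taking $(w+1)$-st roots gives the ratio. Radix sorting removes repeated requests and forms the cells in $O(m+n)$ time, and the loads can be computed in the same time. ∎

## 3 The Edge-Partitioning Problem

We give a deterministic algorithm in Section 3.1 and a distributed one in Section 3.2. As in the analysis of [4], the hypergraph has no repeated edges and no isolated vertices. (The sequential algorithm can simply delete isolated vertices.) It has $n$ vertices and $m$ edges, each of size $w$. We write OPT for the optimal cost, and set
$$U=\min\Big\{wm,\ \ 4wn\,(m/k)^{1-1/w}\Big\}.$$

### 3.1 A deterministic algorithm

If $m\le k$, a single channel has cost $n$ and is optimal. Otherwise, form the cells of GRID$(m/k)$. Cut each cell into parts of exactly $k$ edges and at most one smaller part, and give each part its own channel.

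**Lemma 3.1** *If $m>k$, this solution has cost at most $U$.*

**Lemma 3.2** *We have $\mathrm{OPT}\ge (w!)^{1/w}\,m/k^{1-1/w}$ and $U\le 2w\,n^{\frac{w-1}{w+1}}\,\mathrm{OPT}$.*

The two lemmas, with radix sorting as before, give the following result.

**Theorem 3.3** *EP on simple $w$-uniform hypergraphs has a deterministic $2w\,n^{\frac{w-1}{w+1}}$-approximation algorithm. For fixed $w$ it runs in $O(m+n)$ time.*

### 3.2 A distributed algorithm for the graph case

**The model.** Let $w=2$. We use the model of [4]. Each vertex is a processor that knows $n$ and $k$. In each round it can communicate with its neighbors and with the channels, of which there is an unlimited supply. The end-points of an edge decide jointly which channel the edge applies to.

In the *strong* model, the vertices also know $m$, and the run fails if more than $k$ edges ever apply to one channel. In the *weak* model, $m$ is unknown, an overloaded channel refuses its applicants, and refused edges may try again. Only accepted edges contribute to the cost.

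**The algorithm.** The end-points of each edge agree to call one of them its *tail* and the other its *head*. Put $b=\lceil\sqrt k\rceil$. To *bundle* a set of edges with size $t$ means to cut it into bundles of exactly $t$ edges and at most one smaller bundle. The following procedure uses a $q\times q$ array of fresh channels and takes $O(1)$ rounds. All its random choices are uniform and independent.

**SPREAD$(q)$**

1. Each vertex bundles, with size $qb$, the edges of which it is the tail. It picks a random row for each bundle and informs the heads.
2. For each row $i$, each vertex bundles, with size $b$, the edges in row $i$ of which it is the head. It picks a random column $j$ for each bundle. The edges of that bundle apply to channel $(i,j)$.

**Lemma 3.4** *On a graph with $n$ vertices and at most $m$ edges, SPREAD$(q)$ incurs cost at most $2qn+2m/\sqrt k$. If $q\ge 2\sqrt{m/k}$, the probability that some channel is overloaded is at most $2q^2e^{-\sqrt k/24}$.*

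Fix a constant $c\ge1$. If $\sqrt k<24(c+2)\ln n$, each edge simply applies to a random one of $\lceil n^{c+4}\rceil$ channels.

Otherwise, let $q^*=1$ if $m\le k$, and let $q^*$ be the least power of two with $q^*\ge2\sqrt{m/k}$ if $m>k$. In the strong model, run SPREAD$(q^*)$. In the weak model, run SPREAD$(q)$ on the edges not yet accepted, for $q=1,2,4,\dots$.

**Theorem 3.5** *Let $c\ge1$ be fixed, and let the input be a simple graph without isolated vertices. With probability at least $1-n^{-c}$, the algorithm finds a feasible solution to EP of cost $O(n^{1/3})\cdot\mathrm{OPT}$, within $O(1)$ rounds in the strong model and $O(\log n)$ rounds in the weak model.*

## 4 Appendix

**Proof of Lemma 3.1**

Every solution has cost at most $wm$. There are at most $m/k$ parts with exactly $k$ edges. By Lemma 2.1 there are at most $m/k$ cells, and hence at most $m/k$ smaller parts. By the same lemma, each part has load at most $2wn(k/m)^{1/w}$. The cost is therefore at most $(2m/k)\cdot2wn(k/m)^{1/w}=4wn(m/k)^{1-1/w}$. ∎

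**Proof of Lemma 3.2**

Consider a channel with $t\le k$ edges and load $v$. Since $t\le\binom vw\le v^w/w!$, we have
$$t\ =\ t^{1-1/w}\,t^{1/w}\ \le\ k^{1-1/w}\,v/(w!)^{1/w}.$$
Summing over the channels of an optimal solution proves the first claim. Equivalently, $m^w/k^{w-1}\le\mathrm{OPT}^w/w!$. Also $n\le\mathrm{OPT}$, since no vertex is isolated. Hence
$$U^{w+1}\ \le\ \big(4wn(m/k)^{1-1/w}\big)^w\cdot wm\ =\ w(4w)^w\,n^w\,\frac{m^w}{k^{w-1}}\ \le\ \frac{w(4w)^w}{w!}\,n^{w-1}\,\mathrm{OPT}^{w+1}.$$
As $w!\ge2^{w-1}$, the leading coefficient is at most $(2w)^{w+1}$. ∎

**Proof of Lemma 3.4**

Step 1 creates at most $n+m/(qb)$ bundles. Each puts its tail on at most $q$ channels, namely those of its row. Step 2 creates at most $qn+m/b$ bundles, and each puts its head on at most one channel. The cost is thus at most $2qn+2m/b\le 2qn+2m/\sqrt k$.

For the second claim we use the Chernoff–Hoeffding bound [1, 7] in the following form. If $X$ is a sum of independent random variables with values in $[0,\beta]$, and $\mathbf E[X]\le\mu$, then $\Pr[X>2\mu]\le e^{-\mu/(3\beta)}$.

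The number of edges in a given row is such a sum, with $\beta=qb$ and mean at most $m/q\le kq/4$. It exceeds $kq/2$ with probability at most $e^{-k/(12b)}$.

Now condition on any outcome of Step 1 in which every row has at most $kq/2$ edges. The number of edges applying to a given channel is again such a sum, with $\beta=b$ and mean at most $k/2$. It exceeds $k$ with probability at most $e^{-k/(6b)}$.

Since $b\le2\sqrt k$, both probabilities are at most $e^{-\sqrt k/24}$. A union bound over the $q$ rows and $q^2$ channels finishes the proof. ∎

**Proof of Theorem 3.5**

By Lemma 3.2, $m/\sqrt k\le\mathrm{OPT}$ and $U=\min\{2m,\,8n\sqrt{m/k}\}\le4n^{1/3}\,\mathrm{OPT}$.

Suppose first that $\sqrt k<24(c+2)\ln n$. The probability that some two edges choose the same channel is at most $m^2/n^{c+4}\le n^{-c}$. The cost is at most $2m\le2\sqrt k\,\mathrm{OPT}=O(\log n)\,\mathrm{OPT}$.

Now let $\sqrt k\ge24(c+2)\ln n$, so in particular $k\ge16$. If $m\le k$, then SPREAD$(1)$ puts all the edges on one channel, which is optimal. So assume $m>k$. Then $q^*<4\sqrt{m/k}$, which gives $2(q^*)^2\le32m/k\le n^2$.

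By Lemma 3.4, whatever happened in earlier calls, SPREAD$(q^*)$ places all remaining edges without overload, except with probability at most $n^2e^{-\sqrt k/24}\le n^{-c}$. When it succeeds, there has been one call in the strong model, and at most $1+\log_2q^*=O(\log n)$ calls in the weak model. In either model the values of $q$ used sum to less than $2q^*<8\sqrt{m/k}$.

Lemma 3.4 therefore bounds the total cost by $16n\sqrt{m/k}+O(\log n)\,\mathrm{OPT}$. The cost is also at most $2m$. Hence it is at most
$$2U+O(\log n)\,\mathrm{OPT}\ \le\ \big(8n^{1/3}+O(\log n)\big)\,\mathrm{OPT}.\qquad∎$$
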